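\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\erad}{\hat{\mathfrak{R}}}
\newcommand{\errimp}{\eps_{\mathrm{imp}}}
\newcommand{\errmodel}{\eps_{\mathrm{model}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}

\title{\textbf{Why Depth Costs Entropy:\\ A Short Proof by Softmax Averaging}}
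\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much probability theory is needed to show that the statistical cost of depth is a metric entropy. The theorem, due to Sonoda, Hashimoto, Ishikawa, and Ikeda, consists of a risk bound, an entropy upper bound, and a converse. Its deepest ingredient is Talagrand's Sudakov minoration for random signs, which is classically derived from the Gaussian case by truncation and an iteration over scales. We replace that derivation by two elementary estimates on the variance of one softmax distribution. Flipping a sign bounds the variance from above, and separation bounds it from below. No Gaussian variable, comparison theorem, or second scale is involved. We also prove the other two parts from first principles. The whole theorem is obtained under its original hypotheses, with smaller constants in the risk bound and with the explicit constant $1/9$ in the converse.
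\end{abstract}

\section{Introduction}

Composing more layers produces more functions, and a learner pays for those that the sample can distinguish. \citet[Theorem~1]{Sonoda2026} make this precise for networks whose hidden layers are self-maps of a metric space. Their written proof is brief because it invokes three results: a uniform deviation inequality, Dudley's entropy bound, and the Bernoulli--Sudakov minoration. The first two have short elementary proofs, while the third rests on a substantial amount of theory. This paper gives a direct argument for the third, and with it a complete proof of the theorem that invokes none of the three.

\paragraph{The theorem.}
Let $B(k,F)$ consist of the compositions of at most $k$ hidden layers from a class $F$. Let $\calH_k$ be the class obtained by appending an output layer. The theorem says that (i) the Rademacher complexity of $\calH_k$ controls the excess risk; (ii) this complexity exceeds that of the output layer by at most an entropy integral over $B(k,F)$; and (iii) packings of $B(k,F)$ bound it from below, provided the output layer keeps hidden maps apart.

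\paragraph{Message and evidence.}
The converse is a statement about one variance. Choose a point of a packing with probability proportional to the exponential of its scaled correlation with the random signs. Two facts about this choice give the result (Theorem~\ref{thm:softmax}).
\begin{enumerate}
\item[(1)] A large variance makes the mean of the chosen point respond to each sign. The mean then correlates with the signs, so the Rademacher complexity is large.
\item[(2)] A small variance forces nearly all the weight onto one point, because the points are separated. That point must then correlate with the signs far better than the average point does, so the Rademacher complexity is again large.
\end{enumerate}
This argument is the contribution of the paper. For parts (i) and (ii) we arrange familiar methods economically. Part (i) uses a single one-sided concentration event in place of a two-sided uniform deviation bound, and part (ii) uses a finite chain.

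\paragraph{Background and position.}
The minoration for random signs is due to \citet{Talagrand1993}; see \citet[Chapter~4]{LT1991} and \citet[Chapter~6]{Talagrand2021}. The classical proof starts from Sudakov's Gaussian inequality, itself usually derived from a Gaussian comparison theorem. It splits each Gaussian variable into a bounded part and a tail, and treats the first by the contraction principle and the second by exponential moments. This settles packings whose diameter is comparable to their separation, and an iteration over scales removes that restriction. Each of these steps is absent from our proof of the minoration. Its tools are the derivative of a softmax mean and the convexity of the exponential.

\paragraph{Relation to other approaches to minoration.}
The closest computation is that of \citet[Lemma~2 and the proof of Theorem~2]{Chu2025}. For Gaussian processes they express a softmax average through the distance between two independent draws, an identity from spin-glass theory, and bound that distance by separation. They take Sudakov's inequality as an input. Our sign flip is a one-sided substitute for their identity, related to the approximate integration by parts used in universality proofs \citep{Carmona2006}. Combining it with a Fano-type bound on the largest weight yields the minoration itself.

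The plan of placing an estimation error between a supremum and an entropy also appears in \citet{LiuZadik2026}. They prove the much stronger theorem of \citet{Bednorz2014} by means of a Cauchy noise channel and an information--estimation inequality. Other approaches to minoration use mixed volumes \citep{Liu2021} or, in the Gaussian case, statistical estimation \citep{Pathak2026}. To our knowledge the argument given here has not appeared before. We have not examined the Lean development accompanying \citet{Sonoda2026}, or the concurrent proof of the Bednorz--Lata{\l}a theorem that Liu and Zadik mention.

\paragraph{Roadmap.}
Section~\ref{sec:setting} sets the notation, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:softmax} presents the inequality behind the converse. Appendices~\ref{app:risk}, \ref{app:chain}, and~\ref{app:converse} prove parts (i), (ii), and (iii), and they can be read in any order. Citations in them serve only to assign credit.

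\section{Setting}
\label{sec:setting}

\paragraph{Learning problem.}
Let $(\calX,d)$ be a metric space, $F$ a set of continuous self-maps of $\calX$, and $H$ a nonempty set of real functions on $\calX$. The set $B(k,F)$ contains the identity and all compositions of at most $k$ members of $F$, and $\calH_k:=H\circ B(k,F)$. The observations $z_i=(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$, and $S=(X_1,\dots,X_n)$. For a loss $\ell$ put
\[
\ell_f(x,y):=\ell(f(x),y),\qquad L[f]:=\EE\,\ell_f(X,Y),\qquad \hat L[f]:=\frac1n\sum_{i=1}^n\ell_f(z_i).
\]
Functions whose risk is taken are measurable. The learner selects any $\hat f\in\calH_k$ with $\hat L[\hat f]\le\inf_{\calH_k}\hat L+\eta$ and returns $\hat h:=\Phi(\hat f)$, where $\Phi$ is a given implementation map. With $\Con$ a nonempty target class, set
\[
\errimp(k):=\sup_{f\in\calH_k}\|f-\Phi(f)\|_\infty,\qquad
\errmodel(k):=\inf_{\calH_k}L-\inf_{\Con}L .
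\]

\paragraph{Distances, entropy, and complexity.}
For hidden maps $f,g$ and a real function $u$, write
\[
d_S(f,g)^2:=\frac1n\sum_i d(f(X_i),g(X_i))^2,\qquad
\|u\|_S^2:=\frac1n\sum_iu(X_i)^2,\qquad
\|u\|_{S,\infty}:=\max_i|u(X_i)| .
\]
Let $B$ be a set of hidden maps, with $d_S$-diameter $\diam_S(B)$. We denote by $N(B,d_S,\eps)$ the least number of closed $\eps$-balls that cover $B$; their centres need not lie in $B$. We denote by $M(B,d_S,\eps)$ the largest size of a subset of $B$ with pairwise distances at least $\eps$. With $\sigma$ uniform on $\{-1,1\}^n$, put
\[
\erad_S(G):=\EE_\sigma\sup_{g\in G}\frac1n\sum_i\sigma_ig(X_i),\qquad
Z_f:=\sup_{h\in H}\frac1n\sum_i\sigma_ih(f(X_i)).
\]
Thus $\erad_S(G)\ge0$ for nonempty $G$, and $\erad_S(H\circ B)=\EE_\sigma\sup_{f\in B}Z_f$. Logarithms are natural.

\paragraph{Assumptions.}
The hypotheses are those of \citet{Sonoda2026}. Each part of the theorem uses exactly one of them.

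\begin{assumption}[Loss and regularity]
\label{ass:loss}
The loss is measurable, takes values in $[0,b]$ with $b>0$, and is $\beta_\ell$-Lipschitz in the prediction. The class $\calH_k$ is pointwise bounded and has a countable uniformly dense subset.
\end{assumption}

\begin{assumption}[Sub-Gaussian increments]
\label{ass:increment}
The variables $Z_f$ are finite, and there is $L_H>0$ such that, for all $f,g\in B(k,F)$ and $u>0$,
\[
\PP_\sigma(|Z_f-Z_g|>u)\le2\exp\Bigl(-\frac{nu^2}{2L_H^2d_S(f,g)^2}\Bigr).
\]
When $d_S(f,g)=0$ we have $Z_f=Z_g$, and the right side is read as zero.
\end{assumption}

\begin{assumption}[Separation at the output]
\label{ass:separation}
There are $\kappa,\Rout>0$ and output layers $h_g\in H$ such that $\|h_g\circ g-h_{g'}\circ g'\|_S\ge\kappa\,d_S(g,g')$ and $\|h_g\circ g\|_{S,\infty}\le\Rout$ for all $g,g'\in B(k,F)$.
\end{assumption}

\section{Depth costs entropy, with explicit constants}
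\label{sec:main}

This section states the result. The first part passes from risk to complexity, and the other two compare complexity with entropy.

\begin{theorem}[The cost of depth]
\label{thm:main}
Let $k\ge0$ and $B:=B(k,F)$.
\begin{enumerate}
\item[(i)] (Risk bound.) Under Assumption~\ref{ass:loss}, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
L[\hat h]-\inf_{\Con}L\le
\beta_\ell\,\errimp(k)+\errmodel(k)+\eta+2\beta_\ell\,\erad_S(\calH_k)+2b\sqrt{\frac{2\log(1/\delta)}{n}} .
\]
\item[(ii)] (Entropy bound.) For every sample satisfying Assumption~\ref{ass:increment},
\[
\erad_S(\calH_k)\le\erad_S(H)+\frac{12L_H}{\sqrt n}\int_0^{\diam_S(B)/2}\sqrt{\log N(B,d_S,\eps)}\,\dd\eps .
\]
\item[(iii)] (Converse.) For every sample satisfying Assumption~\ref{ass:separation},
\[
\erad_S(\calH_k)\ge\frac19\,\sup_{\eps>0}\min\Bigl\{\kappa\eps\sqrt{\frac{\log M(B,d_S,2\eps)}{n}},\ \frac{\kappa^2\eps^2}{\Rout}\Bigr\}.
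\]
\end{enumerate}
\end{theorem}

\paragraph{Reading the theorem.}
Each part implies the corresponding part of \citet[Theorem~1]{Sonoda2026}. In (i), their last two terms are the larger quantities $4\beta_\ell\erad_S(\calH_k)$ and $6b\sqrt{2\log(4/\delta)/n}$. In (ii), their integral runs up to the full diameter. Requiring the centres to lie in $B$ can only increase $N$, so (ii) holds under either convention for covering numbers. In (iii), their constant is universal but unspecified. The variants stated in their appendices are covered by the remarks after our proofs.

\section{Separated vectors force a large Rademacher average}
\label{sec:softmax}

This section isolates the content of the converse. The two branches of the minimum in (iii) come from the two terms of a single inequality, a quantitative form of Talagrand's minoration.

\begin{theorem}[Minoration for random signs]
\label{thm:softmax}
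Let $T\subset[-R,R]^n$ consist of $M\ge2$ points whose pairwise Euclidean distances are at least $a>0$. Then $r:=\EE_\sigma\max_{t\in T}\ip{\sigma}{t}$ satisfies
\[
a^2\le\frac{16\,r^2}{\log M}+32\,R\,r .
\]
\end{theorem}

Give each $t\in T$ a weight proportional to $e^{\lambda\ip{\sigma}{t}}$, and let $V(\sigma)$ be the total variance of the resulting distribution. Appendix~\ref{app:converse} shows that
\begin{equation}
\frac{a^2}{8}\ \le\ \EE V(\sigma)\ \le\ \frac r\lambda+4Rr
\qquad\text{at}\qquad\lambda=\frac{\log M}{2r},
\label{eq:sandwich}
\end{equation}
which is the theorem. The upper bound holds for every $\lambda>0$, and its term $4Rr$ accounts for the fact that a sign moves by a finite step. The value of $\lambda$ is small enough that, on average, a quarter of the weight lies away from the heaviest point.

Points that lie far apart only help the lower bound on $V$, and the upper bound makes no reference to distances. This is why the diameter of $T$ never enters and one scale suffices.

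\section{Conclusion}

All three parts of the theorem on the cost of depth have short elementary proofs. The risk bound needs one concentration event, and the entropy bound needs one finite chain. The converse, previously the part that required a deep external theorem, follows from estimating the variance of a softmax distribution on a packing from both sides.

\appendix

\section{The risk bound}
\label{app:risk}

This appendix proves Theorem~\ref{thm:main}(i). All the random terms are collected in one statistic, to which the bounded-differences inequality \citep{McDiarmid1989} is applied once.

\begin{lemma}[Bounded differences]
\label{lem:bd}
Let $W$ be a bounded measurable function of independent variables $z_1,\dots,z_n$ that changes by at most $\gamma>0$ when one variable is changed. Then $W\le\EE W+\gamma\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
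Given $z_1,\dots,z_{i-1}$, the increment $\EE[W\mid z_1,\dots,z_i]-\EE[W\mid z_1,\dots,z_{i-1}]$ is centred and lies in an interval of length $\gamma$. Its conditional log-moment generating function $\psi$ has $\psi(0)=\psi'(0)=0$. Also $\psi''\le\gamma^2/4$, since $\psi''$ is the variance of a tilted law on that interval. Hence $\psi(\theta)\le\theta^2\gamma^2/8$, and successive conditioning gives $\EE e^{\theta(W-\EE W)}\le e^{n\theta^2\gamma^2/8}$. Markov's inequality with $\theta=4u/(n\gamma^2)$ gives $\PP(W-\EE W>u)\le e^{-2u^2/(n\gamma^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Unless marked otherwise, suprema and infima run over $\calH_k$; they are measurable by separability. Put
\[
U:=\sup_f\bigl(L[f]-\hat L[f]\bigr),\qquad
Q:=\EE_\sigma\sup_f\frac1n\sum_i\sigma_i\ell_f(z_i),\qquad
W:=U+\inf_f\hat L[f]-2Q .
\]
Let $(z_i')$ be an independent copy of the sample. Exchanging $z_i$ with $z_i'$ preserves the joint law, so
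\[
\EE U\le\EE\sup_f\frac1n\sum_i\bigl(\ell_f(z_i')-\ell_f(z_i)\bigr)
=\EE\sup_f\frac1n\sum_i\sigma_i\bigl(\ell_f(z_i')-\ell_f(z_i)\bigr)\le2\,\EE Q .
\]
Thus $\EE W\le\EE\inf_f\hat L[f]\le\inf_fL[f]$. Changing one observation moves each of $U$, $\inf_f\hat L[f]$, and $Q$ by at most $b/n$. By Lemma~\ref{lem:bd} with $\gamma=4b/n$, with probability at least $1-\delta$,
\begin{equation}
L[\hat f]\le U+\inf_f\hat L[f]+\eta=W+2Q+\eta
\le\inf_fL[f]+2Q+\eta+2b\sqrt{\frac{2\log(1/\delta)}{n}} .
\label{eq:risk}
\end{equation}

Next we show that $Q\le\beta_\ell\erad_S(\calH_k)$, by replacing $\ell_f(z_i)$ with $\beta_\ell f(X_i)$ for one index at a time. Fix all signs but $\sigma_i$, and let $A(f)$ be the sum of the other $n-1$ signed terms, which is bounded in $f$. Then
\begin{align*}
2\,\EE_{\sigma_i}\sup_f\bigl(A(f)+\sigma_i\ell_f(z_i)\bigr)
&=\sup_{f,g}\bigl(A(f)+A(g)+\ell_f(z_i)-\ell_g(z_i)\bigr)\\
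&\le\sup_{f,g}\bigl(A(f)+A(g)+\beta_\ell|f(X_i)-g(X_i)|\bigr)\\
&=2\,\EE_{\sigma_i}\sup_f\bigl(A(f)+\sigma_i\beta_\ell f(X_i)\bigr).
\end{align*}
In the last step the absolute value is dropped by symmetry in $f$ and $g$. After $n$ replacements the bound on $Q$ follows. Insert it in \eqref{eq:risk}, use $L[\hat h]\le L[\hat f]+\beta_\ell\errimp(k)$, and subtract $\inf_{\Con}L$.
\end{proof}

\paragraph{Remarks.}
(1) Symmetrization followed by bounded differences is the standard route to Rademacher risk bounds \citep{BBL2002,BM2002}. The replacement step is the contraction argument of \citet{LT1991} in the form of \citet{Meir2003}.

(2) Lemma~\ref{lem:bd} also applies to $U-2Q$, with $\gamma=3b/n$. Give each of the two events failure probability $\delta/2$. Then (i), with $\log(2/\delta)$ in place of $\log(1/\delta)$, holds together with
\[
\sup_f\bigl(L[\Phi(f)]-\hat L[\Phi(f)]\bigr)\le2\beta_\ell\errimp(k)+2\beta_\ell\erad_S(\calH_k)+\frac{3b}{2}\sqrt{\frac{2\log(2/\delta)}{n}} .
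\]
Using the constant $\EE Q$ in place of $Q$ gives both bounds with the expected Rademacher complexity. The class $\calH_k$ may be any class satisfying Assumption~\ref{ass:loss}, and any other bounds on the effect of $\Phi$ on $L$ and $\hat L$ may replace $\beta_\ell\errimp(k)$.

\section{The entropy bound}
\label{app:chain}

This appendix proves Theorem~\ref{thm:main}(ii) by chaining \citep{Dudley1967}. As in \citet[Chapter~2]{Talagrand2021}, the nets are indexed by their size. The sizes are chosen so that the constant $12$ holds even for covers with centres outside $B$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $f_0$ be the identity, so that $\EE Z_{f_0}=\erad_S(H)$. There are only $2^n$ sign patterns, so it suffices to bound $\EE\max_{f\in T}Z_f$ for finite sets $T\subset B$ containing $f_0$.

\emph{Nets.} Put $N_j:=2^{4^j}$ and $T_0:=\{f_0\}$. For $j\ge1$, choose a nonempty $T_j\subset T$ with $|T_j|<N_j$ that minimizes
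\[
e_j:=\max_{f\in T}\min_{g\in T_j}d_S(f,g),
\]
taking $T_j=T$ once $|T|<N_j$. Define $e_0$ by the same formula. Then, for all $j\ge0$,
\begin{equation}
2\eps<e_j\quad\Longrightarrow\quad N(B,d_S,\eps)\ge N_j .
\label{eq:nets}
\end{equation}
Indeed, suppose that fewer than $N_j$ balls of radius $\eps$ cover $B$. Pick a point of $T$ in each ball that meets $T$, picking $f_0$ whenever possible. These points are an admissible choice of $T_j$, so $e_j\le2\eps$.

\emph{One link.} Join each $f\in T_{j+1}$ to a nearest point $\pi_j(f)\in T_j$, and set $\xi_j:=\max_{f\in T_{j+1}}|Z_f-Z_{\pi_j(f)}|$. Write $\rho_j:=L_He_j/\sqrt n$ and $w_j:=(3\cdot2^j+2^{-j})\sqrt{\log2}$. If $e_j=0$, then $\xi_j=0$. Otherwise Assumption~\ref{ass:increment} and a union bound give
\[
\EE\xi_j^2\le\int_0^\infty\min\bigl\{1,\,2N_{j+1}e^{-u/(2\rho_j^2)}\bigr\}\,\dd u
=2\rho_j^2\bigl(1+\log(2N_{j+1})\bigr)
\le\rho_j^2\,(8\cdot4^j+5)\log2\le\rho_j^2w_j^2 .
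\]

\emph{The chain.} We have $\max_{T}Z_f\le Z_{f_0}+\sum_j\xi_j$, where only finitely many terms are nonzero. Since $e_j\le\diam_S(B)$,
\[
\EE\max_{f\in T}Z_f-\EE Z_{f_0}\le\frac{L_H}{\sqrt n}\sum_je_jw_j
=\frac{2L_H}{\sqrt n}\int_0^{\diam_S(B)/2}\sum_{j:\,2\eps<e_j}w_j\,\dd\eps .
\]
If the inner sum is nonempty, let $J$ be its largest index. By \eqref{eq:nets}, the sum is at most
\[
\sum_{j=0}^Jw_j\le6\cdot2^J\sqrt{\log2}=6\sqrt{\log N_J}\le6\sqrt{\log N(B,d_S,\eps)} .\qedhere
\]
\end{proof}

\paragraph{Remark.}
The proof applies to any set $B$ of hidden maps satisfying the increment condition, and to any anchor $f_0\in B$. The first term of the bound is then $\erad_S(H\circ f_0)$.

\section{The converse}
\label{app:converse}

This appendix proves the two inequalities in \eqref{eq:sandwich} and then applies Theorem~\ref{thm:softmax} to a packing of hidden maps.

\subsection{The variance of a softmax distribution}

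\begin{proof}[Proof of Theorem~\ref{thm:softmax}]
Two distinct points $s,t\in T$ give $r\ge\frac12\EE|\ip{\sigma}{s-t}|>0$, so we may set $\lambda:=(\log M)/(2r)$. For $x\in\RR^n$ define
\[
p_x(t):=\frac{e^{\lambda\ip{x}{t}}}{\sum_{s\in T}e^{\lambda\ip{x}{s}}},\qquad
m(x):=\sum_{t\in T}p_x(t)\,t,\qquad
v_i(x):=\min_{c\in\RR}\sum_{t\in T}p_x(t)(t_i-c)^2,
\]
and let $V:=\sum_iv_i$. Thus $v_i(x)$ is the variance of $t_i$ under $p_x$, and differentiation gives $\partial_im_i=\lambda v_i$.

\emph{Upper bound: flip one sign.} Fix $i$. For $0\le u\le2$, let $x(u)$ be $\sigma$ with its $i$th coordinate replaced by $(1-u)\sigma_i$, so that $\sigma':=x(2)$ is $\sigma$ with that sign flipped. Passing from $\sigma$ to $x(u)$ changes each exponent by at most $\lambda Ru$. Hence $p_{x(u)}\ge e^{-2\lambda Ru}p_\sigma$ pointwise, and so $v_i(x(u))\ge e^{-2\lambda Ru}v_i(\sigma)$. Therefore
\[
\sigma_im_i(\sigma)+\sigma_i'm_i(\sigma')=\lambda\int_0^2v_i(x(u))\,\dd u
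\ge\frac{1-e^{-4\lambda R}}{2R}\,v_i(\sigma)\ge\frac{2\lambda}{1+4\lambda R}\,v_i(\sigma),
\]
where the last step uses $e^{-y}\le1/(1+y)$ for $y\ge0$. The two terms on the left have the same expectation. Average over $\sigma$, sum over $i$, and use $\ip{\sigma}{m(\sigma)}\le\max_t\ip{\sigma}{t}$ to obtain
\begin{equation}
\EE V(\sigma)\le\Bigl(\frac1\lambda+4R\Bigr)\EE\ip{\sigma}{m(\sigma)}\le\frac r\lambda+4Rr=\frac{2r^2}{\log M}+4Rr .
\label{eq:upper}
\end{equation}

\emph{Lower bound: control the heaviest point.} Let $p^*:=\max_tp_\sigma(t)$. By separation,
\[
V(\sigma)=\frac12\sum_{s,t\in T}p_\sigma(s)p_\sigma(t)\|s-t\|_2^2
\ge\frac{a^2}{2}\Bigl(1-\sum_{t\in T}p_\sigma(t)^2\Bigr)\ge\frac{a^2}{2}(1-p^*).
\]
Let $\bar t$ be the unweighted average of $T$, and put
\[
y:=1-\frac{\max_t\ip{\sigma}{t}-\ip{\sigma}{\bar t}}{2r},
\qquad\text{so that}\qquad y\le1,\quad\EE y=\frac12 .
\]
Convexity gives $\sum_se^{\lambda\ip{\sigma}{s}}\ge Me^{\lambda\ip{\sigma}{\bar t}}$, and hence $p^*\le e^{2r\lambda(1-y)}/M=M^{-y}$. It follows that $1-p^*\ge y/2$. This is trivial for $y<0$, and for $0\le y\le1$ it holds because $M^{-y}\le2^{-y}\le1-y/2$. Consequently
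\begin{equation}
\EE V(\sigma)\ge\frac{a^2}{4}\,\EE y=\frac{a^2}{8}.
\label{eq:lower}
\end{equation}
Comparing \eqref{eq:upper} with \eqref{eq:lower} proves the theorem.
\end{proof}

\subsection{From hidden maps to vectors}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Write $\mathcal R:=\erad_S(\calH_k)\ge0$, which we may assume finite, and fix $\eps>0$. By Assumption~\ref{ass:separation}, the map $g\mapsto(h_g(g(X_i)))_{i\le n}$ sends every $2\eps$-separated subset of $B$ injectively onto a $2\kappa\eps\sqrt n$-separated subset of $[-\Rout,\Rout]^n$. In particular $M:=M(B,d_S,2\eps)$ is finite. If $M=1$, the minimum in (iii) is zero.

Otherwise, apply Theorem~\ref{thm:softmax} to the image of a largest packing. Each $h_g\circ g$ belongs to $\calH_k$, so $r\le n\mathcal R$. Dividing by $a^2=4\kappa^2\eps^2n$ gives
\[
1\le4\biggl(\frac{\mathcal R}{\kappa\eps\sqrt{(\log M)/n}}\biggr)^2+8\,\frac{\mathcal R}{\kappa^2\eps^2/\Rout}.
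\]
Since $4/81+8/9<1$, one of the two ratios is at least $1/9$. Take the supremum over $\eps$.
\end{proof}

\paragraph{Remark.}
Composition plays no role in this proof, so the bound holds for $H\circ B$ with any nonempty set $B$ of hidden maps satisfying Assumption~\ref{ass:separation}.

\end{document}
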